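# Write-and-f-array: two CAS steps are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many compare-and-swap (CAS) steps an operation on Obryk's write-and-f-array needs in the worst case. We consider deterministic implementations from read, write and CAS, and count both failed and successful CAS steps.

- One CAS is not enough. If $f$ is integer addition and there are at least four elements and four writers, then every lock-free implementation has an execution in which some write-and-f operation performs two or more CAS steps. This holds with unlimited reads, writes and memory. It also holds for fetch-and-increment, dequeue and pop with at least four threads.
- Two are enough, even with polylogarithmic step complexity. For every associative $f$, we give a wait-free $N$-element single-writer implementation in which write-and-f takes $O(\log^3 N)$ steps, at most two of which are CAS steps, and read takes one step. It uses $O(N^6)$ registers. Each holds $O(1)$ array values and $O(\log(N+M))$ further bits, where $M$ is the number of operations executed.

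The second result gives a wait-free fetch-and-add object with the same bounds.

# 1 Introduction

Wait-free algorithms often try a CAS, try once more if it fails, and then conclude that some other thread has done their work. The fast implementations of fetch-and-add do this at every level of a tree. Since CAS is a costly instruction, it is natural to ask how much of this can be replaced by reads and writes. This work shows that CAS can be removed from every level but the root, and that the two tries that remain cannot be reduced to one.

## 1.1 Concurrent Objects

Deterministic asynchronous threads communicate through atomic registers. A *step* applies `rd`, `wr` or `CAS` to one register, and any register may be used with all three. The step `CAS(o, n)` stores $n$ if the register holds $o$, and reports whether it did. The lower bound also allows it to return the old value.

Implementations must be linearizable: every operation appears to take effect at a *serialization point* between its call and its return. An implementation is *wait-free* if every operation ends within a bounded number of its own steps. It is *lock-free* if infinitely many operations complete in every infinite execution.

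The write-and-f-array [1] combines write-and-snapshot [2] with Jayanti's f-array [3]. For an associative operator $f$, its single-threaded specification is:

```
var T : array[N] of values
function write-and-f_p(x)
    T[p] ← x
    return f(T[0], ..., T[N-1])
function read()
    return f(T[0], ..., T[N-1])
```

We call the result of applying $f$ to a sequence its *product*. We consider the single-writer object, in which element $p$ is written by thread $p$, and assume $N\ge2$.

## 1.2 Counting CAS Steps

Obryk [1] implements write-and-f in $O(\log^3N)$ steps with $O(N\log N)$ memory, or in $O(\log^2N)$ steps with $O(N\log^2N)$ memory. For fetch-and-increment, Ellen and Woelfel [4] achieve $O(\log N)$ steps, which matches Jayanti's lower bound [5]. These algorithms use CAS or store-conditional at each of logarithmically many levels.

After benchmarking his implementation, Obryk suggests exchanging CAS steps for reads by increasing the arity of the tree. That approach needs $N^{\Omega(1)}$ reads to reach a constant number of CAS steps. Its extreme case resembles Herlihy's construction [6], which makes two tries and reads the announcements of all $N$ threads in each.

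In the other direction, consensus numbers show that some operation needs one CAS [7]. Attiya et al. [8] show that an atomic read-modify-write or a read-after-write pattern is needed even without contention. Neither these results nor the step bound of [5] exclude an implementation with one CAS per operation.

Theorem 1 excludes it, and Theorem 2 achieves two CAS steps with $O(\log^3N)$ steps in total. We know of no earlier lower bound above one. We also know of no earlier deterministic fetch-and-add for unlimited use, from registers of this size, with a constant number of CAS steps and polylogarithmic worst-case step complexity. Our implementation uses much more memory than Obryk's, and we do not count the fences that weakly ordered hardware would need.

# 2 The Ranking Problem

We will prove the lower bound for a simpler problem, in which each thread acts only once.

**Definition 1.** In a *ranking protocol* for $n$ threads, each thread runs one procedure that returns an integer, its *rank*. We require that:

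1. every execution is finite;
2. when all threads have returned, their ranks are a permutation of $1,\dots,n$;
3. a thread that returns when only $m$ threads have taken steps has rank at most $m$.

Throughout Sections 2 and 3, suppose that four threads $a,b,c,d$ have a ranking protocol in which each executes at most one CAS. By adding steps on private registers, we may assume that each executes exactly one. We may also assume that the steps before it form one or more *rounds*, each a write followed by a read. The reads and writes after the CAS are unrestricted.

A *configuration* consists of the register contents and the local states, and a local state includes the thread's history. Only reachable configurations are considered. We write $C\cdot p$ for the result of the next step of $p$ from $C$. We write $C\sim_pD$ if $C$ and $D$ differ at most in the local state of $p$. A continuation of $C$ is *$p$-last* if the other threads run to completion while $p$ is idle, after which $p$ finishes.

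**Observation 1.** If $C\sim_pD$, then every $p$-last continuation of $C$ gives the same four ranks as some $p$-last continuation of $D$.

Indeed, the other three threads can run identically from both configurations, and their ranks determine the fourth. The next lemma is a valency argument in the style of [7].

**Lemma 1.** If $p$ has executed its CAS in $C$, then all complete continuations of $C$ give $p$ the same rank, denoted $\mathrm{rk}_p(C)$.

*Proof.* Suppose not. Since executions are finite, we can reach a configuration $D$ in which the rank of $p$ is undetermined, but is determined after any one step. Then $p$ has not returned, and for some $q\ne p$ the configurations $D\cdot p$ and $D\cdot q$ determine different ranks for $p$. The next step of $p$ is a read or a write.

- If it is a read, then $D\cdot p\cdot q\sim_pD\cdot q$.
- If it writes the register that $q$ accesses next, then $D\cdot q\cdot p\sim_qD\cdot p$.
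- Otherwise $D\cdot p\cdot q=D\cdot q\cdot p$.

Each case contradicts Observation 1. ∎

In particular, $C\sim_qD$ implies $\mathrm{rk}_p(C)=\mathrm{rk}_p(D)$ whenever both are defined.

A thread is *poised* if its next step is its CAS. The register it will access is its *target*. A poised thread is *live* if executing the CAS now would change the target, and *dead* otherwise. For $p$ poised in $C$, let
$$\mathrm{now}_p(C)=\mathrm{rk}_p(C\cdot p).$$
This is what $p$ returns when it runs alone from $C$, so it depends only on the memory and the state of $p$.

**Lemma 2.** Let $p$ be poised in $C$, and let $q\neq p$.

1. If the next step of $q$ leaves the target of $p$ unchanged, then $\mathrm{now}_p(C\cdot q)=\mathrm{now}_p(C)$.
2. If $p$ is dead, then every $p$-last continuation of $C$ gives $p$ the rank $\mathrm{now}_p(C)$.
3. If the next step of $q$ is a write to the target of $p$, then every $p$-last continuation of $C\cdot q$ gives $p$ the rank $\mathrm{now}_p(C)$.
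4. If $q$ is poised and $\mathrm{now}_p(C)=\mathrm{now}_q(C)$, then $p$ and $q$ are live and have the same target.

*Proof.* In part 1, either the step changes no register, so that $C\cdot q\cdot p\sim_qC\cdot p$, or it commutes with the CAS of $p$. Parts 2 and 3 follow from Observation 1, applied to $C\cdot p\sim_pC$ and to $C\cdot p\cdot q\sim_pC\cdot q$.

If part 4 failed, one of the two steps, say that of $q$, would leave the other's target unchanged. By part 1, both threads would then have the same rank in $C\cdot q\cdot p$. ∎

Now consider an execution without CAS steps, and a thread $p$ that is poised at its end. The *label* $w_p$ is the value of $\mathrm{now}_p$ at the moment when $p$ became poised. We call $p$ *fresh* if no step since that moment has changed its target, and *spoiled* otherwise.

By Lemma 2(1), a fresh thread gets rank $w_p$ if it moves next. By Lemma 2(3), applied at the first change of the target, a spoiled thread gets rank $w_p$ in every $p$-last continuation.

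**Lemma 3.** If two threads $p$ and $q$ have equal labels at the end of an execution without CAS steps, then both are fresh and live, and they have the same target.

*Proof.* Consider the configurations from the moment when both are poised. In none of them is one thread fresh and the other spoiled. Otherwise we could let the fresh one move next and the spoiled one last, giving them equal ranks.

The thread that became poised later is fresh at first, so both are. While both are fresh, Lemma 2(4) shows that they are live with a common target.

Suppose that a write changes this target, producing a configuration $D$. Both threads expected the old value, so both are dead in $D$. They are also spoiled, so Lemma 2(2) gives $\mathrm{now}_p(D)=w_p=w_q=\mathrm{now}_q(D)$. This contradicts Lemma 2(4). ∎

# 3 The Lower Bound

We will count executions at whose end $a$ and $b$ compete for ranks 1 and 2 at one register, while $c$ and $d$ compete for ranks 3 and 4 at another. Counting from the first pair will give an odd number, and counting from the second an even number.

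## 3.1 Schedules

We use the block executions of Borowsky and Gafni [9] and Saks and Zaharoglou [10], paired as in [11, 12]. Writes to a common register are ordered by timestamps, as in [13].

A *schedule* is a finite sequence of nonempty sets of threads, called *blocks*. In each block, every member performs one round. First all members write, in a fixed order, and then all of them read. A poised thread may not occur in further blocks.

Some writes are dropped, according to *stamps* that exist only in our analysis. A stamp is a pair consisting of an integer and a thread name, and stamps are compared lexicographically. Every register starts with a stamp whose integer is 0.

A write by $p$ receives its stamp at the end of the previous block containing $p$, or at the start if there is no such block. If the register's stamp then has integer $n$, the write receives $(n+1,p)$. When the write is performed, it replaces the register's value and stamp if its own stamp is larger. Otherwise it is dropped. Thus a register always holds the performed write with the largest stamp.

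The result $C(\alpha)$ of a schedule $\alpha$ is a reachable configuration. To see this, consider a dropped write. Some write to the same register took effect after the dropped write received its stamp and before it was dropped. Insert the dropped write immediately before that one.

Doing this for all dropped writes gives an ordinary execution without CAS steps that ends in $C(\alpha)$. At each read, the memory is the same as at the end of the corresponding block. Hence Lemma 3 applies to schedules, and $w_p$ is determined by the memory and the state of $p$ at the end of its last block.

Let $E(S)$ be the set of schedules that use only threads of $S$ and leave all of them poised. It is finite by König's lemma.

For a thread $x$, two schedules are *$x$-neighbours* if either

- one is the other followed by the block $\{x\}$, or
- they are $\mu,\{x\}\cup B,\nu$ and $\mu,\{x\},B,\nu$, where $B\neq\emptyset$ and $x$ occurs in neither $B$ nor $\nu$.

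In the second case, the same writes with the same stamps have been performed by the time the members of $B$ read. So the two final configurations are related by $\sim_x$. In both cases, the states and labels of all threads other than $x$ agree.

For $x\in S$, consider the schedules that use only threads of $S$ and leave all of $S\setminus\{x\}$ poised. A function on these schedules is *$x$-blind* if it takes equal values on $x$-neighbours.

**Lemma 4.** If an integer-valued function $g$ is $x$-blind, then
$$\sum_{E(S)}g\equiv\sum_{E(S\setminus\{x\})}g\pmod2.$$

*Proof.* Given $\alpha\in E(S)$, remove all trailing blocks $\{x\}$ to obtain $\alpha'$. We can recover $\alpha$ by appending $\{x\}$ until $x$ is poised. The schedules for which $x$ does not occur in $\alpha'$ therefore correspond bijectively to $E(S\setminus\{x\})$, and the correspondence preserves $g$.

For the other schedules, take the last block of $\alpha'$ containing $x$. If it is $\{x\}\cup B$ with $B$ nonempty and $x\notin B$, split it into $\{x\},B$. If it is $\{x\}$, merge it with the next block, which exists. Then append $\{x\}$ until $x$ is poised. This is an involution without fixed points, and it preserves $g$. These terms cancel in pairs. ∎

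## 3.2 Two Races

Let $\alpha$ leave $a$ and $b$ poised, and let $C=C(\alpha)$. Put $X(\alpha)=1$ if
$$w_a=w_b\quad\text{and}\quad\{\mathrm{rk}_a(C\cdot a\cdot b),\ \mathrm{rk}_b(C\cdot a\cdot b)\}=\{1,2\},$$
and $X(\alpha)=0$ otherwise. Define $Y$ in the same way for $c,d$ and the ranks $\{3,4\}$. On $E(\{a,b,c,d\})$, let $Z$ be the indicator that $X=Y=1$ and the two pairs have different targets.

Suppose that $X(\alpha)=1$. By Lemma 3, $a$ and $b$ are live with a common target $O$. To a poised thread $x\in\{c,d\}$ we assign a number $u_x$ and a position:

| State of $x$ in $C$ | $u_x$ | Position |
|---|---|---|
| target other than $O$, fresh | $w_x$ | early |
| target other than $O$, spoiled | $w_x$ | late |
| target $O$, dead | $\mathrm{rk}_x(C\cdot x)$ | early |
| target $O$, live | $\mathrm{rk}_x(C\cdot a\cdot b\cdot x)$ | middle |

In the last two rows, the indicated CAS of $x$ changes nothing. In the last row this is because $b$ and $x$ both expect the value that $a$ has replaced.

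**Lemma 5.** Suppose that $X(\alpha)=1$.

1. For each poised $x\in\{c,d\}$, we have $u_x\in\{3,4\}$. If the other member of $\{c,d\}$ does not occur in $\alpha$, then $u_x=3$.
2. If both $c$ and $d$ are poised, then $u_c=u_d$ if and only if $Z(\alpha)=1$.

*Proof.* Continue from $C$ with the CAS steps of $a$ and $b$, in this order. Put the CAS of $x$ just before them if $x$ is early, and just after them if its position is middle. If $x$ is late, make the continuation $x$-last.

In every case $x$ gets rank $u_x$. An early CAS either changes nothing or commutes with the steps on $O$, so $a$ and $b$ still get ranks $\{1,2\}$. Hence $u_x\in\{3,4\}$. If the fourth thread does not occur in $\alpha$, then by its definition $u_x$ is returned in an execution involving only three threads. So $u_x=3$.

For part 2, suppose first that at least one of $c,d$ has target $O$. Then $Z=0$. At most one of the two is late, so we can put both in their positions in a single continuation. Each early or middle CAS either changes nothing or acts on a register that is no other thread's target. So neither thread alters the rank that the other obtains in its position. They get ranks $u_c$ and $u_d$, which must therefore differ.

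Suppose now that neither has target $O$, so that $u_c=w_c$ and $u_d=w_d$. If these differ, then $Y=Z=0$. If they are equal, Lemma 3 gives $c$ and $d$ a common target, which is not $O$. Thus
$$C\cdot c\cdot d\cdot a\cdot b=C\cdot a\cdot b\cdot c\cdot d.$$
The ranks of $c$ and $d$ in $C\cdot c\cdot d$ are therefore $\{3,4\}$, and $Y=Z=1$. ∎

Square brackets denote indicators. A product such as $X[u_c=3]$ is taken to be 0 when $X=0$.

**Lemma 6.** For $S=\{a,b,c,d\}$, the function $X[u_c=3]$ is $d$-blind and $X[u_d=4]$ is $c$-blind. For $S=\{a,b,c\}$, the function $X$ is $c$-blind.

*Proof.* Let $\alpha$ and $\beta$ be $d$-neighbours, with $\beta$ the longer one. The states and labels of $a,b,c$ agree in them. If $w_a\ne w_b$, then $X=0$ for both.

Otherwise Lemma 3 shows that, after both schedules, the common target $O$ of $a$ and $b$ holds the value that $a$ expects. Hence either $C(\beta)\sim_dC(\alpha)$, or $C(\beta)\sim_dC(\alpha)\cdot d$ where the step of $d$ writes a register other than $O$. Such a write commutes with CAS steps on $O$.

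It follows that any sequence of CAS steps on $O$ by threads among $a,b,c$ gives those threads the same ranks after $\alpha$ as after $\beta$. Also, if $c$ has target $O$, it is live after both schedules or after neither. So $X$ agrees on $\alpha$ and $\beta$, and so does $u_c$ when $X=1$.

The second claim follows by exchanging $c$ and $d$. The third is the same argument for $X$ alone. ∎

**Theorem 1.** No ranking protocol for four threads, using read, write and CAS, has each thread execute at most one CAS.

*Proof.* All congruences are modulo 2, and we abbreviate $E(\{a,b,c\})$ to $E(abc)$, and so on. For $u_c,u_d\in\{3,4\}$ we have $[u_c=u_d]\equiv[u_c=3]+[u_d=4]$. Lemmas 4–6 now give
$$
\begin{aligned}
\sum_{E(abcd)}Z&\equiv\sum_{E(abcd)}X[u_c=3]+\sum_{E(abcd)}X[u_d=4]\\
&\equiv\sum_{E(abc)}X[u_c=3]+\sum_{E(abd)}X[u_d=4]\\
&=\sum_{E(abc)}X\ \equiv\ \sum_{E(ab)}X.
\end{aligned}
$$
When only $a$ and $b$ take steps, their ranks lie in $\{1,2\}$. So on $E(ab)$ we have $X=[w_a=w_b]\equiv[w_a=1]+[w_b=2]$. The first term is $b$-blind and the second is $a$-blind. Each of $E(a)$ and $E(b)$ has one member, and a thread running alone gets rank 1. Hence
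$$\sum_{E(abcd)}Z\equiv\sum_{E(a)}[w_a=1]+\sum_{E(b)}[w_b=2]=1.$$

Now exchange the roles of the two pairs and of the two sets of ranks. Apart from the conclusion $u_x=3$ in Lemma 5(1), Lemmas 5 and 6 do not use the numerical order of the ranks. So when $Y=1$ we obtain numbers $v_a,v_b\in\{1,2\}$, which are equal exactly when $Z=1$. As before,
$$\sum_{E(abcd)}Z\equiv\sum_{E(acd)}Y[v_a=1]+\sum_{E(bcd)}Y[v_b=2].$$
But $Y=0$ on $E(acd)$ and on $E(bcd)$, because no thread can return 4 when only three have taken steps. The sum is therefore both odd and even, a contradiction. ∎

**Corollary 1.** Consider a deterministic lock-free implementation from read, write and CAS, for at least four threads, of an object with one of the following operations. In some execution, one call to that operation performs at least two CAS steps.

- Write-and-f, where $f$ is integer addition and $N\ge4$.
- Fetch-and-increment or fetch-and-add.
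- Dequeue on a queue, or pop on a stack.

*Proof.* Start with no operation pending, and with an array of zeros, a counter holding 1, or a container whose next four items are $1,2,3,4$. Let four threads each write 1 to their own element, add 1, or remove an item. Lock-freedom gives the first condition of Definition 1, and linearizability gives the other two. ∎

# 4 The Board Object

For the upper bound we need a helper object that uses no CAS. It is the limited-use snapshot of Aspnes, Attiya, Censor-Hillel and Ellen [14], with products stored in its nodes.

A *board* has $N$ slots and a parameter $K$. Each slot starts with *ticket* 0 and an initial record. Every record contains an array value.

- `post(i, t, r)` offers the record $r$ to slot $i$ with ticket $t\in\{1,\dots,K\}$. Any thread may post to any slot, but posts with the same slot and ticket must carry the same record.
- `scan()` returns an integer that names a *view*. A view is an immutable assignment of a ticket and its record to every slot.

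We use the following result of [14]. A *two-component max array* holds a pair in $\{0,\dots,h\}^2$, initially $(0,0)$. One operation raises a chosen component to at least a given value, and another reads the pair. It has a linearizable wait-free implementation from $O(h^2)$ read/write registers, with $O(\log^2h)$ steps per operation.

Take a balanced binary tree whose leaves are the slots. A node $u$ with $n_u$ leaves has a table $W_u[0..Kn_u]$. An internal node also has a max array $M_u$ with $h=Kn_u$. A leaf's entry is a record, and an internal entry consists of two indices and a product. Entry 0 describes the initial records.

```
function refresh(u)
    (l, r) ← M_u.read()
    W_u[l+r].wr((l, r, f(W_left(u)[l].rd().value, W_right(u)[r].rd().value)))
    return l + r

function post(i, t, r)
    W_i[t].wr(r);  v ← t
    for each proper ancestor u of leaf i, from the bottom up
        raise the component of M_u on the side of i to at least v
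        v ← refresh(u)

function scan()
    return refresh(root)
```

**Lemma 7.** The board has the following properties.

1. Every non-initial record in the view returned by a scan comes from a post that began before the scan ended.
2. If `post(i, t, r)` completes before a scan begins, the view has a ticket of at least $t$ in slot $i$.
3. If one scan ends before another begins, the later view has tickets at least as large in every slot.

For $K=O(N)$, the board uses $O(N^4)$ registers and each operation takes $O(\log^3N)$ steps. Any record of a view, and the product of any prefix or suffix of it, can be found in $O(\log N)$ reads.

*Proof.* Any two pairs read from $M_u$ are comparable componentwise. So $l+r$ determines $(l,r)$, and a larger sum means a componentwise larger or equal pair. An index is put into $M_u$ only after the child's entry at that index has been written.

By induction from the leaves, all writes to one entry carry the same value. Each written entry thus describes a fixed vector of tickets, and these vectors are nondecreasing in the index. Property 1 follows by tracing indices down to a leaf. Property 2 follows by tracing the post up to the root. Property 3 holds because the root's max array never decreases.

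There are $O(\log N)$ levels, each costing $O(\log^2N)$ steps. The memory is $\sum_uO(K^2n_u^2)=O(N^4)$. A prefix or suffix is a union of $O(\log N)$ subtrees, which are found along one path from the root. ∎

# 5 The Write-and-f-array

Threads will post their writes to a board and try twice to install a view of it in one CAS register $R$. The double try is the technique of [6, 15], and responses are computed from two consecutive views, as in [1].

The difficulty is that a board runs out of tickets. It must be replaced without losing a write, delaying a slow thread indefinitely or spending another CAS. Helping has been used before to extend limited-use objects, with bounds that are randomized [16] or amortized [17]. We obtain a deterministic worst-case bound by using $R$ as a clock.

## 5.1 The Algorithm

A *request* of thread $p$ consists of $p$, a sequence number and a value. The requests of one thread are ordered by sequence number. Request 0 carries the element's initial value, and is the initial record of slot $p$ on every board. Thread $p$ *announces* a request by writing it to a register $A[p]$, which initially holds request 0.

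The register $R$ holds a number $e$, a view $T_e$, the product of that view, and a request $q_e$ of thread $e\bmod N$. Initially $e=0$, and $T_0$ and $q_0$ consist of initial requests. *Epoch $e$* is the period during which $R$ holds $e$. It belongs to *era* $\mathrm{era}(e)=\lfloor e/N\rfloor$. Each era $k$ has a board `Board[k]`, and $T_e$ is a view of `Board[era(e)]`.

For now we assume an unlimited supply of storage *areas*, of two kinds.

- The area of era $k$ contains `Board[k]` and a register `Log[e]` for each epoch of the era. It *expires* when era $k+3$ begins.
- The area of a request $r$ is one register, its mailbox `Mail[r]`. It expires when the thread announces its next request.

An access to an area either acts as an atomic read or write, or *fails* without effect. It can fail only if the area has expired, and it must fail if it starts after the expiry. Section 5.3 implements this in bounded memory.

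```
 1  function read()
 2      return R.rd().product

 3  function write-and-f_p(x)
 4      r ← the next request of p, with value x
 5      A[p].wr(r)
 6      e ← R.rd().epoch
 7      for k ← era(e)+2 downto era(e)
 8          Board[k].post(p, 2e+3, r)
 9      if not attempt() then attempt()
10      y ← answer(r, R.rd())
11      if y = none then y ← Mail[r].rd()
12      return y

13  function attempt()
14      ρ ← R.rd();  e ← ρ.epoch;  i ← e mod N
15      Log[e].wr(ρ.view)
16      Board[era(e)+1].post(i, 2e, ρ.request)
17      r ← A[i].rd();  y ← answer(r, ρ)
18      if y ≠ none then Mail[r].wr(y)
19      v ← Board[era(e+1)].scan()
20      q ← A[(e+1) mod N].rd()
21      return R.CAS(ρ, (e+1, v, the product of v, q))

22  function answer(r, ρ)
23      p ← the thread of r;  e ← ρ.epoch;  m ← max(e-N, 0)
24      if T_m[p] ≥ r or T_e[p] < r then return none
25      binary search for the first j in (m, e] with T_j[p] ≥ r
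26      return f(T_j[0], ..., T_j[p], T_{j-1}[p+1], ..., T_{j-1}[N-1])
```

In `answer`, the view $T_e$ is taken from $\rho$ and earlier views from `Log`. Line 26 applies $f$ to the values in the requests.

Failures are handled as follows. A failure in line 18 is ignored. Any other failure during `attempt` makes it return false at once. A failure in line 8 abandons that post, and a failure in line 10 yields `none`. A thread that fails on a board never accesses it successfully again, so the board sees it as a thread that has stopped.

`Board[k]` subtracts $2(k-2)N$ from every ticket it is given. Line 16 posts to it with $e$ in era $k-1$, and line 8 with $e$ in eras $k-2,\dots,k$. The resulting tickets lie in $\{1,\dots,6N+1\}$, so we take $K=6N+1$.

## 5.2 Serialization

The *winner* of epoch $e$ is the attempt whose CAS ends that epoch.

**Observation 2.** The winner of epoch $e$ runs entirely within epoch $e$, and none of its accesses to era areas fails. No attempt returns before the epoch that it read has ended.

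Both statements hold because epoch numbers increase, and an attempt that reads $e$ uses only eras numbered $\mathrm{era}(e)-1$ or higher. In particular, `Log[e]` is written before epoch $e$ ends. All writes to it carry the same value.

**Lemma 8.** Among posts to slot $i$, equal tickets carry equal requests, and a larger ticket never carries an earlier request.

*Proof.* Each ticket carries the contents of $A[i]$ at a particular moment. Ticket 0, before the subtraction, carries the initial contents. Ticket $2e+2$ carries $q_{e+1}$, which the winner of epoch $e$ read during that epoch.

Ticket $2e+3$ carries the request of a call that read $e$ in line 6. By Observation 2, this call cannot return during epoch $e$. Its request is therefore the last value that $A[i]$ holds in that epoch. These moments are ordered in the same way as the tickets. ∎

So the boards are used legally, and the comparisons of tickets in Lemma 7 carry over to requests.

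**Lemma 9.** If thread $i$ announces $r$ in an epoch numbered at most $(k-1)N-2$, then $T_e[i]\ge r$ for every epoch $e$ of era $k$.

*Proof.* Take the epoch $e'$ of era $k-1$ with $e'\equiv i\pmod N$. The request $q_{e'}$ was read in epoch $e'-1\ge(k-1)N-1$, so $q_{e'}\ge r$. The winner of $e'$ posts it to `Board[k]`. This post ends before the winner of $e-1\ge e'$ starts the scan that produces $T_e$. Apply Lemma 7(2). ∎

**Lemma 10.** For every $e$ and $i$, we have $T_e[i]\le T_{e+1}[i]$.

*Proof.* Let $r=T_e[i]$. We may assume that $r$ is not initial, so $e\ge1$. Within an era, the claim follows from Lemma 7(3). Suppose then that $e+1=kN$. By Lemma 7(1), a post of $r$ to `Board[k-1]` began before epoch $e$.

If $r$ was announced in an epoch numbered at most $(k-1)N-2$, use Lemma 9. Otherwise the post did not come from line 16, since that line posts to `Board[k-1]` only requests read by epoch $(k-1)N-2$.

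So the post came from line 8. The epoch read in line 6 was at least $(k-1)N-1$, and thus belongs to era $k-2$ or $k-1$. The loop runs downwards, so the thread had already posted $r$ to `Board[k]`. That post ended before epoch $e$, too early to fail. Lemma 7(2) gives $T_{e+1}[i]\ge r$. ∎

For a request $r$ of thread $p$, let $j(r)$ be the first epoch $j$ with $T_j[p]\ge r$.

**Lemma 11.** In a call with request $r$, epoch $j(r)$ begins after line 5 and by the end of line 9. Moreover, $T_{j(r)}[p]=r$.

*Proof.* Some winner runs entirely during line 9. This is clear if one of the call's own attempts succeeds. If both return false, the second one read an epoch that began after the first one started and ended before the second one returned. Take the winner of that epoch.

This winner installs a view of `Board[k]` for some $k\ge\mathrm{era}(e)$, where $e$ was read in line 6. If $k\le\mathrm{era}(e)+2$, the call has posted $r$ to that board. The post did not fail, since the board has not yet expired. If $k\ge\mathrm{era}(e)+3$, then $e\le(k-1)N-2$, and Lemma 9 applies. In both cases the installed view holds a request at least $r$ in slot $p$.

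Views contain only initial or announced requests. Before line 5, all such requests of $p$ are earlier than $r$. Until the call returns, none is later than $r$. This proves the remaining claims. ∎

We serialize a call with request $r$ at the CAS that begins epoch $j(r)$. Calls that share this CAS are ordered by increasing thread number. A `read` is serialized at its only step.

**Lemma 12.** Every operation returns the value required by this serialization.

*Proof.* By Lemmas 10 and 11, the views $T_{j-1}$ and $T_j$ differ exactly in the slots whose calls are serialized at the start of epoch $j$. So $T_j$ is the array during epoch $j$, and `read` is correct. The array just after the call of $p$ agrees with $T_j$ up to index $p$, and with $T_{j-1}$ beyond it. Line 26 computes its product.

Thus, for a non-initial $r$ and in the absence of failures, `answer` returns the correct response if $e-N<j(r)\le e$, and `none` otherwise. For an initial $r$ it returns `none`. In particular, every value written to a mailbox is correct.

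It remains to show that the mailbox has been written whenever line 11 reads it. Let $j=j(r)$, and let $e\ge j$ be the epoch read in line 10. If `answer` returned `none` without a failure, then $e\ge j+N$. If it failed, era $\mathrm{era}(e)+2$ has begun, so the current epoch exceeds $e+N$.

In either case epochs $j,\dots,j+N-1$ have ended. One of them is congruent to $p$ modulo $N$. Its winner read $r$ in line 17, obtained the response, and wrote it to the mailbox, which had not expired. ∎

## 5.3 Reusing Memory

A delayed write must not land in storage that has been given a new use. We prevent this without CAS, using hazard pointers [18] and the incremental selection rule of Anderson and Moir [19].

Each thread owns $7N+1$ *buffers*. A buffer has room for one mailbox and one era area. Each write-and-f call begins by choosing one of its thread's buffers. The buffer holds the call's mailbox, and its address is included in the request.

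If the call's CAS begins era $k$, the buffer also becomes the area of era $k+2$. A call has at most one successful CAS, so one buffer is enough. During era $k$, the register $R$ also stores the addresses of the areas of eras $k-1,\dots,k+2$. Every address a thread needs is thus in a request or a value of $R$ that it has read. Eras 0, 1 and 2 have storage of their own.

To access an area in buffer $\beta$, thread $q$ does the following.

1. It writes $\beta$ to its own register $H[q]$.
2. It reads $R$, or the appropriate $A[i]$, and fails if the area has expired.
3. It performs the access.

Every value written is tagged with the area's era number or sequence number. A read that does not find the area's tag returns the register's initial value, taken from a read-only copy. Buffers therefore need no cleaning.

To choose the buffer for its $s$-th call, a thread first reads $H[s\bmod N]$. It then takes a buffer that was not chosen by its previous $6N$ calls and is not among the last $N$ values it read from $H$. At most $7N$ buffers are excluded.

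**Lemma 13.** This implements the areas of Section 5.1 with $O(1)$ reads and writes per access.

*Proof.* Accesses fail as specified. Given the tags, it suffices to show that no old area of a buffer is accessed in step 3 after the buffer has been chosen again.

Suppose that call $s$ of thread $p$ chooses $\beta$. Its mailbox expires during call $s+1$. Its era area, if there is one, expires $5N$ epochs after its successful CAS. Every completed call contains a change of epoch, so both areas have expired by the end of call $s+5N$.

Suppose that call $s'\ge s+6N+1$ chooses $\beta$ again, and that $q$ afterwards performs step 3 on one of the old areas. Its check in step 2 preceded the expiry. So $H[q]=\beta$ from before the expiry until after the new choice. But $p$ read $H[q]$ in one of the calls $s'-N+1,\dots,s'$, all of which follow call $s+5N$. Then $\beta$ was excluded, a contradiction. ∎

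**Theorem 2.** For every associative $f$, the $N$-element single-writer write-and-f-array has a deterministic, linearizable, wait-free implementation with these bounds:

- Write-and-f takes $O(\log^3N)$ steps, of which at most two are CAS steps. All CAS steps act on one register.
- Read takes one step.
- There are $O(N^6)$ registers. In an execution with $M$ operations, each holds $O(1)$ array values and $O(\log(N+M))$ further bits.

*Proof.* Correctness follows from Lemmas 11–13. A write-and-f call makes $O(1)$ board calls, each taking $O(\log^3N)$ steps. It also makes at most three calls to `answer`, each taking $O(\log^2N)$ steps. The only CAS is in line 21, which it executes at most twice.

There are $O(N^2)$ buffers of $O(N^4)$ registers each. Every register has a constant number of fields, and epoch and sequence numbers are at most $M$. ∎

As in [1], we obtain fetch-and-add for $N$ threads by letting $f$ be addition. Each thread writes the total of its own increments and subtracts the latest one from the response. By Corollary 1, two CAS steps per operation are optimal for every $N\ge4$.

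# 6 Extensions and Open Problems

Theorem 1 also holds if a thread's one CAS may be replaced by a test-and-set, an access to a consensus object, or a store-conditional. Each of these can be simulated with reads and one CAS. For store-conditional, attach a unique tag to every value stored and treat load-linked as a read. The theorem places no bound on register size, so this is allowed.

Four is the smallest number of threads for which Theorem 1 holds. Three threads can use an *adopt-commit* object, which is implementable from registers [20]. It returns a proposed value marked either commit or adopt. If anyone commits $v$, everyone receives $v$, and a thread that runs alone commits.

In the three-thread protocol, thread $p$ raises a flag, proposes its own name and receives a name $v$. If it commits its own name, it returns 1. Otherwise it forms an ordering of the three threads that begins with $v$. The second thread is $p$ if $v\ne p$. If $v=p$, then $p$ did not run alone, and it puts another thread with a raised flag second. It tries one CAS to store this ordering in an initially empty register, reads the register, and returns its position in the ordering found there.

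If a thread commits its own name, all orderings begin with it, so the ranks are distinct. The first two threads of the stored ordering have taken steps, which gives the third condition of Definition 1.

We leave the following questions open.

- Can two CAS steps and polylogarithmic step complexity be combined with the near-linear memory of [1]?
- Can a constant number of CAS steps be combined with $O(\log N)$ steps in total?
- For which $f$ does one CAS suffice? Our reduction needs responses that distinguish four ranks, so it does not cover addition modulo 2 or Boolean OR.
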